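# A two-shot dichotomy for learning classical surrogates of parameterized quantum models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized quantum model whose important features are known can be learned from one measurement shot per random input. Often the features must be found as well. In this work, we determine how many shots that search requires, for every encoding of i.i.d. input coordinates into local gates. The task is to match the best $D$-term classical surrogate of an arbitrary circuit with $n$ inputs up to error $\epsilon$. Call an encoding spherical if some nonconstant vector with entries in its feature space has constant length. For every non-spherical encoding, two shots per input give an algorithm with runtime $n\log n\cdot\mathrm{poly}(D/\epsilon)$. One shot never gives polynomial runtime. For spherical encodings no number of shots does, and neither do exact labels. The lower bounds hold unconditionally for statistical query learners. They hold for all learners if sparse noisy parities are hard, an assumption that we show cannot be weakened. The number of shots needed is therefore always two or infinite. It is infinite for ideal unitary gates, and two when the input is the duration of a gate whose oscillations are damped.

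## I. Introduction

A classical surrogate is a function, trained on measurement data, that predicts the expectation values of a quantum model without further use of the device [1–3]. Its training consumes two resources: the number $N_1$ of inputs at which the circuit is run, and the number $N_s$ of shots taken at each. Gan, Huang, Gil-Fuster and Rebentrost [4] studied the two together by treating quantum models as probabilistic concepts [5]. Given a good feature map, they showed that single shots suffice and that further shots improve their risk bound only by a constant factor. They concluded that learnability rests on an efficient classical representation, with more inputs making up for fewer shots. Single shots also suffice to train linear readouts of quantum devices [6].

This picture takes the feature map as given. A circuit with $n$ inputs has exponentially many Fourier features, and Ref. [4] leaves open how to select the few that matter. Random Fourier features need a sampling distribution already aligned with the model [7, 8]. Low-degree truncation needs no such knowledge, but takes time $n^{O(\log(1/\epsilon))}$ [2, 9]. Efficient searches for the dominant features of general models use stronger access, such as coherent control of the circuit [10], chosen inputs [11] or correlated inputs [12]. This raises the following question: *when the inputs are independent and the relevant features are unknown, how many shots per input does efficient learning require?*

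We answer it for every local encoding and for circuits of unrestricted size. The answer depends only on whether the feature space of one input contains a nonconstant vector of constant length. If it does not, a second shot lowers the runtime from superpolynomial to nearly linear in $n$, and no polynomial number of extra inputs can replace that shot. If it does, the problem stays hard even with exact labels. No encoding needs exactly three shots, or any other finite number above two.

The closest precursor of our algorithm is due to Andoni, Panigrahy, Valiant and Zhang [13]. They learn exactly sparse polynomials of uniform or Gaussian real inputs by correlating with the square of the target. We borrow this idea, since the product of two shots estimates that square. Joshi, Misiakiewicz and Srebro [14] characterize the benefit of such label transformations for a fixed junta. Our targets need be neither sparse nor juntas, so their remaining terms can cancel the correlations that one would like to use. We overcome this with a covering argument that works for every non-spherical encoding.

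On the side of hardness, the one-shot bound is a simple embedding of noisy parities. Hardness is also known for noisy periodic neurons, but lattice reduction learns those from exact labels [15]. Our bound for exact labels comes from a masking construction that makes an exact label no more useful than one shot. It uses Gaussian moment matching, a familiar tool in statistical query lower bounds [16].

## II. Preliminaries

In this section, we introduce the quantum models, the learning task and the hardness assumption.

### A. Encodings and parameterized quantum models

**Definition 1 (Encoding and model).** An *encoding* consists of a probability space $(\mathcal X,\nu)$, a measurable family of quantum channels $\mathcal E_x$ between two fixed finite-dimensional systems, and an upload number $L\ge1$. A *model* with $n$ inputs is a circuit of any size, built from input-independent channels and at most $L$ uses of each $\mathcal E_{x_i}$. It ends in a measurement with outcome $y\in[-1,1]$. Its concept is $f(\mathbf x)=\mathbb E[y\mid\mathbf x]$, where $\mathbf x\sim\nu^n$.

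This includes data re-uploading circuits. It also includes product-state inputs, since a state preparation is a channel. We call the coordinates of $\mathbf x$ *sites*. The encoding is fixed and known, and constants may depend on it. The circuit is unknown.

Let $\rho(x)$ consist of $L$ copies of the Choi state of $\mathcal E_x$. The *feature space* is
$$V=\{x\mapsto\operatorname{tr}(O\rho(x)):O=O^\dagger\}\subset L^2(\nu).$$
We exclude the trivial case in which $V$ contains only constants. Fix an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_m$, with $\phi_a=\operatorname{tr}(O_a\rho)$. For $\alpha\in\{0,\dots,m\}^n$, the *feature* $\phi_\alpha(\mathbf x)=\prod_i\phi_{\alpha_i}(x_i)$ has support $\{i:\alpha_i\ne0\}$. We write $\hat f(\alpha)=\mathbb E[f\phi_\alpha]$.

A circuit is linear in each of its gates, so every model satisfies $f\in V^{\otimes n}$ and $|f|\le1$. Conversely, if $O$ is Hermitian and $\|O\|\le1$, then
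$$f(\mathbf x)=\operatorname{tr}\big(O\,\rho(x_1)\otimes\cdots\otimes\rho(x_n)\big)\tag{1}$$
is a model with outcomes $\pm1$. To realize it, prepare the Choi states and measure $(I\pm O)/2$.

Put $\lambda=\max_{a\ge1}\mathbb E|\phi_a|$. Then $\lambda<1$ unless some nonconstant $\phi_a$ takes only the values $\pm1$. Every model obeys
$$|\hat f(\alpha)|\le\lambda^{|\operatorname{supp}\alpha|}.\tag{2}$$

Finally, let $W_0$ be the space of mean-zero functions in the span of the products $\phi_a\phi_b$, with orthonormal basis $\psi_1,\dots,\psi_p$. Let $B\ge2$ bound every $\|O_a\|$ and every $\|\psi_c\|_\infty$.

### B. Learning sparse surrogates

We use the explicit risk $R(h)=\|h-f\|_2^2$ of Ref. [4]. Let $\mathrm{opt}_D(f)$ be the least risk of a linear combination of at most $D$ features.

**Definition 2 (Efficient learning).** An encoding is *efficiently learnable from $N_s$ shots* if an algorithm does the following for every model. It receives $n$, $D$, $\epsilon\in(0,1/2]$ and independent inputs with $N_s$ independent outcomes each. In time $\mathrm{poly}(n,D,1/\epsilon)$, it outputs a hypothesis $h$ that can be evaluated in such time. With probability at least $0.9$,
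$$R(h)\le\mathrm{opt}_D(f)+\epsilon.\tag{3}$$
In learning from *exact labels*, the algorithm receives $f(\mathbf x)$ in place of the outcomes.

Exact labels are at least as useful as any number of shots, even a growing number. Indeed, the outcomes of a model can be randomly rounded to $\pm1$ without changing $f$, and rounded outcomes can be simulated from $f(\mathbf x)$.

Throughout, real arithmetic, evaluating $\phi_a$, and sampling from $\nu$ or a Gaussian have unit cost. Constants that depend on the encoding may be built into an algorithm.

A *statistical query* (SQ) learner [17] sees no individual examples. It asks for expectations of $[-1,1]$-valued functions of one input and its labels, and receives answers within a tolerance $\Delta\le1$. It is efficient if its number of queries and $1/\Delta$ are polynomial, whatever its runtime.

### C. Sparse parities with noise

In the sparse noisy parity problem, $S\subseteq[n]$ is an unknown set of size $k\ge1$. An example consists of a uniform $\mathbf a\in\{\pm1\}^n$ and a sign $\beta$ with
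$$\mathbb E[\beta\mid\mathbf a]=\kappa\,\chi_S(\mathbf a),\qquad\chi_S(\mathbf a)=\prod_{i\in S}a_i.$$
Given $n$, $k$, $\kappa\in(0,1]$ and examples, one must find $S$ with probability at least $2/3$.

**Parity hypothesis.** No algorithm solves this problem in time $\mathrm{poly}(n,2^k,1/\kappa)$.

Known algorithms take time $n^{\Omega(k)}$ for $k\le\log n$ [18]. If the hypothesis failed, logarithmic juntas and DNF formulas would be learnable from uniform examples in polynomial time [19].

## III. The shot threshold of an encoding

The *shot threshold* $N_s^*$ is the least number of shots from which an encoding is efficiently learnable, or $\infty$ if there is none. We show that the following property determines it.

**Definition 3 (Spherical encoding).** An encoding is *spherical* if there are $g_1,\dots,g_r\in V$, not all constant, with $g_1^2+\dots+g_r^2=1$ almost surely.

The basic example is the pair $(\cos x,\sin x)$. Every non-spherical encoding has $\lambda<1$.

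### A. Algorithm for learning from two shots

Two shots $y,y'$ at one input satisfy $\mathbb E[yy'\mid\mathbf x]=f(\mathbf x)^2$. They therefore allow us to estimate, for $U\subseteq[n]$,
$$\Gamma(U)=\Big(\sum_{\mathbf c\in[p]^U}\mathbb E\Big[f^2\prod_{i\in U}\psi_{c_i}(x_i)\Big]^2\Big)^{1/2}.\tag{4}$$
Bessel's inequality gives $\sum_U\Gamma(U)^2\le1$. The next lemma links these quantities to the coefficients of $f$.

**Lemma 1 (Amplification).** For every non-spherical encoding there is an integer $A\ge1$ with the following property. For each $K\ge2$, some $\psi\in W_0$ satisfies $\|\psi\|_2\le K^A$ and
$$\mathbb E[(1+\psi)g^2]\ge K\operatorname{Var}(g)\qquad\text{for all }g\in V.$$

Terms of $f^2$ can cancel, so we do not test whether $\Gamma(T)$ itself is large. We say that a nonempty set $T$ is *covered* by a family $\mathcal U$ if, for every probability vector $\pi$ on $T$, some $U\in\mathcal U$ satisfies $U\subseteq T$ and $\pi(U)\ge1/(2A)$. A linear program of size $2^{O(|T|)}$ decides this.

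> **Algorithm 1: The two-shot learner**
>
> **Input:** $D$, $\epsilon$ and $N_1$ examples $(\mathbf x,y,y')$.
>
> 1. Set $\tau=\epsilon/(5\sqrt D)$, $k=\lceil\ln(1/\tau)/\ln(1/\lambda)\rceil$ and $\Lambda=(2^{Ak}/\tau^2)^2$.
> 2. Define $\tilde\Gamma$ by Eq. (4), using sample means and $yy'$ in place of $f^2$. Let $\mathcal U=\{U:|U|\le k,\ \tilde\Gamma(U)\ge\frac34\Lambda^{-A}\}$. Compute membership only when needed.
> 3. Set $\mathcal T_0=\{\emptyset\}$. For $j=1,\dots,k$, let $\mathcal T_j$ contain those sets $T\cup\{i\}$, with $T\in\mathcal T_{j-1}$ and $i$ larger than every element of $T$, that are covered by $\mathcal U$.
> 4. For each $\alpha$ whose support lies in some $\mathcal T_j$, let $\tilde f(\alpha)$ be the sample mean of $y\phi_\alpha(\mathbf x)$.
>
> **Output:** $h=\sum\tilde f(\alpha)\phi_\alpha$, summed over the $D$ estimates of largest magnitude.

**Theorem 1 (Two shots suffice).** For every non-spherical encoding, every model and every $\delta\in(0,1/2]$, Algorithm 1 achieves Eq. (3) with probability at least $1-\delta$, using
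$$N_1=(D/\epsilon)^{O(1)}\log(n/\delta)\ \text{ inputs}\qquad\text{and time}\qquad n\,(D/\epsilon)^{O(1)}\log(n/\delta).$$

Lemma 1 and Theorem 1 are proved in App. A. The proof shows that every nonempty subset of the support of a large coefficient is covered. It then shows that the number of covered sets is $(D/\epsilon)^{O(1)}$, independently of $n$.

The theorem assumes nothing about the depth of the circuit or the locality of the measurement. If $\sum_\alpha|\hat f(\alpha)|\le s$, then $\mathrm{opt}_D(f)\le s^2/D$. Such a model is therefore learned to risk $\epsilon$ in time $n\log n\cdot\mathrm{poly}(s,1/\epsilon)$, without prior knowledge of its spectrum.

### B. Hardness from one shot and from exact labels

**Theorem 2 (Lower bounds).** Assume the parity hypothesis.

(a) No encoding is efficiently learnable from one shot, even when $D=1$ and $\mathrm{opt}_1(f)=0$.

(b) No spherical encoding is efficiently learnable from exact labels.

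Both statements hold for SQ learners without any hypothesis.

The proof is given in App. B. Part (b) rests on an identity for the standard Gaussian density $\mathcal N$. For every unit vector $\mathbf v$, projection onto $\mathbf v$ maps the signed density $\mathcal N(\mathbf z)(1+\eta z_1)$ to
$$\mathcal N(u)\,(1+\eta\,v_1u).\tag{5}$$
This is affine in $v_1$, just as the law of a single shot is affine in its mean.

A spherical encoding supplies a unit vector $\mathbf v$ of functions of the hidden sites. We build a model $\langle\mathbf Z,\mathbf v\rangle$, where $\mathbf Z$ is a function of other sites whose values on the training set resemble independent draws from the tilted density. The exact labels of this model can then be simulated from noisy parity examples.

The hypothesis in Theorem 2 is necessary. App. C proves the following converse by adapting the random projection of Feldman, Gopalan, Khot and Ponnuswami [19].

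**Theorem 3 (Converse).** If the parity hypothesis is false, then every encoding with $\lambda<1$ is efficiently learnable from one shot.

### C. The dichotomy

Theorems 1–3 give the classification. For SQ learners, note that Algorithm 1 uses only sample means of bounded functions.

**Corollary 1 (Shot dichotomy).** Under the parity hypothesis, and unconditionally for SQ learners,
$$N_s^*=\begin{cases}2,&\text{if the encoding is non-spherical},\\ \infty,&\text{if the encoding is spherical}.\end{cases}$$
Without any hypothesis, a spherical encoding with $\lambda<1$ is efficiently learnable from exact labels if and only if it is efficiently learnable from one shot.

When $\lambda<1$, these effects are purely computational. By Eq. (2), one can estimate all relevant coefficients from $(D/\epsilon)^{O(1)}\log n$ single shots, at the price of runtime $n^{O(\log(D/\epsilon))}$. Inputs can therefore replace shots statistically, in agreement with Ref. [4]. For non-spherical encodings, they cannot do so in polynomial time.

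## IV. Classical surrogates with and without decoherence

### A. Common gate families

The criterion is easy to check for familiar gates, as we show in App. D.

**Corollary 2 (Classification of gates).** The following hold for every upload number $L$.

(a) Unitary gates and pure-state preparations are spherical for every $\nu$. They remain so when followed by input-independent noise that is invertible as a linear map.

(b) Let $\mathcal E_x=e^{x\mathcal L}$ for a Lindbladian $\mathcal L$, where the duration $x\ge0$ has a density. The encoding is spherical if and only if $\mathcal L$ has a nonzero purely imaginary eigenvalue.

(c) If $\mathcal E_x$ is polynomial in $x\in\mathbb R^d$ and $\nu$ has a density, the encoding is non-spherical.

For example, consider a $Z$ rotation that runs for time $x$ while the qubit dephases at rate $\gamma$. With $L=1$,
$$V=\operatorname{span}\{1,\ e^{-\gamma x}\cos x,\ e^{-\gamma x}\sin x\}.$$
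The threshold is infinite at $\gamma=0$ and equals two for every $\gamma>0$. The loss of contrast depends on $x$, and the second shot detects that dependence. Dephasing of a fixed strength after each gate has no such effect, by part (a).

Part (c) covers random mixed-state inputs. It also covers learning how the output of a circuit depends on its local Pauli error rates.

### B. Haar-random product states

The models used for Theorem 2(b) have a large component that is not sparse. For Haar-random product inputs, a standard setting for predicting quantum processes [2], hardness persists for models with accurate sparse surrogates.

**Theorem 4 (Hard models with sparse surrogates).** Let the encoding prepare one Haar-random pure qubit, with $\phi_1,\phi_2,\phi_3$ equal to $\sqrt3$ times its Bloch coordinates. There is a constant $C_0>1$ with the following property. Fix $k\ge1$ and put $\epsilon=C_0^{-2k}/16$. For large $n$ there is a family of models with
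$$\|f\|_2^2=4\epsilon,\qquad\mathrm{opt}_D(f)\le D^{-1/3}\quad\text{for all }D.$$
Any SQ learner that reaches risk $2\epsilon$ on this family, using $N_s$ shots and $q$ queries of tolerance $\Delta$, satisfies
$$(q+1)(N_s+1)^3\Delta^{-2}=\Omega_k\big((n/\log n)^k\big).$$

The proof is in App. E. For SQ learners, the scaling $n^{O(\log(1/\epsilon))}$ of Refs. [2, 9] is thus optimal up to the constant in the exponent. This remains true when $\mathrm{poly}(1/\epsilon)$ features suffice and $N_s$ is any fixed polynomial in $n$.

## V. Discussion

Once the features of a surrogate must be found from independent inputs, shots become a computational resource. We have shown that, as far as polynomial time is concerned, their whole effect lies in the step from one shot to two. That step gives a superpolynomial speedup for non-spherical encodings while at most doubling the measurement cost per input. For spherical encodings, additional shots cannot replace prior knowledge of the spectrum or control over the inputs.

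The results have three limitations. First, the exponent in Theorem 1 depends on the encoding, and our bound on it is large, especially for weak damping. Second, the inputs must follow a known product distribution. Third, Theorem 2(b) concerns the guarantee $\mathrm{opt}_D+\epsilon$. Theorem 4 treats nearly sparse models for one spherical encoding, but we have not classified encodings under a promise of exact sparsity.

It would also be interesting to let the upload number grow with $n$. Our constants then cease to be constants, and intermediate shot thresholds might appear.

## Appendix A: Details on the learning algorithm

### 1. Proof of Lemma 1

We use the Łojasiewicz inequality [20, Cor. 2.6.7]. Let $u,v$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $v$ vanishes wherever $u$ does. Then $|v|^M\le C|u|$ for some integer $M\ge1$ and some $C\ge1$.

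Let $X$ range over real positive semidefinite matrices of trace one, indexed by $0,\dots,m$. Put
$$q_X=\sum_{a,b}X_{ab}\phi_a\phi_b,\qquad v(X)=1-X_{00}.$$
Then $q_X-1\in W_0$. A spectral decomposition of $X$ gives $g_j\in V$ with $q_X=\sum_jg_j^2$ and $v(X)=\sum_j\operatorname{Var}(g_j)$. Since the encoding is non-spherical, $q_X=1$ implies $v(X)=0$. Hence $v(X)^M\le C\|q_X-1\|_2$.

Set $A=M+\lceil\log_2C\rceil$. For $K\ge2$,
$$Kv(X)\le1+(Kv(X))^M\le1+K^A\|q_X-1\|_2=\max_{\psi\in W_0,\ \|\psi\|_2\le K^A}\mathbb E[(1+\psi)q_X].$$
The function $\mathbb E[(1+\psi)q_X]-Kv(X)$ is affine in each argument, and both domains are compact and convex. By the minimax theorem, a single $\psi$ makes it nonnegative for all $X$. Taking $X$ of rank one proves the lemma. ∎

### 2. Covered sets

We use the parameters of Algorithm 1. By Eq. (2), $|\hat f(\alpha)|\ge\tau$ implies $|\operatorname{supp}\alpha|\le k$.

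**Lemma A.1.** If $|\hat f(\alpha)|\ge\tau$, then every nonempty $T\subseteq\operatorname{supp}\alpha$ is covered by $\{U:\Gamma(U)\ge\Lambda^{-A}\}$.

*Proof.* Let $\pi$ be a probability vector on $T$. For $i\in T$, take $\psi^{(i)}$ from Lemma 1 with $K_i=2\Lambda^{\pi_i}$. The matrix with entries $\mathbb E[(1+\psi^{(i)})\phi_a\phi_b]$ dominates $K_i\operatorname{diag}(0,1,\dots,1)$ in the semidefinite order. Tensor products preserve this order on positive semidefinite matrices. Therefore
$$\mathbb E\Big[f^2\prod_{i\in T}\big(1+\psi^{(i)}(x_i)\big)\Big]\ge\Big(\prod_{i\in T}K_i\Big)\sum_{\alpha':\,\operatorname{supp}\alpha'\supseteq T}\hat f(\alpha')^2\ge2^{|T|}\Lambda\tau^2.$$
Expand the product and apply Cauchy–Schwarz. The left side is at most
$$\sum_{U\subseteq T}\Gamma(U)\prod_{i\in U}K_i^A\le2^{|T|}\,2^{Ak}\max_{U\subseteq T}\Gamma(U)\Lambda^{A\pi(U)}.$$
So some $U\subseteq T$ satisfies
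$$\Gamma(U)\Lambda^{A\pi(U)}\ge\Lambda\tau^22^{-Ak}=\Lambda^{1/2}.$$
Since $\Gamma(U)\le1$, we get $\pi(U)\ge1/(2A)$. Since $\pi(U)\le1$, we get $\Gamma(U)\ge\Lambda^{-A}$. ∎

The next bound is in the spirit of the fractional cover bound of Ref. [21]. Here the cover may differ from set to set.

**Lemma A.2.** A family $\mathcal U$ covers at most $e^k(1+|\mathcal U|)^{2A}$ sets of size at most $k$.

*Proof.* Let $\mathcal T$ be the family of these sets, assumed nonempty, and draw $T$ uniformly from it. Define the random variables $p_i=\Pr[i\in T\mid T\cap[i-1]]$. For $U\subseteq T$, put $w(U)=\sum_{i\in U}\ln(1/p_i)$. The chain rule gives
$$\ln|\mathcal T|=w(T)+\sum_{i\notin T}\ln\frac1{1-p_i}.$$
Because $(1-p_i)\ln\frac1{1-p_i}\le p_i$, the last sum has expectation at most $\mathbb E|T|\le k$. Hence $\mathbb E\,w(T)\ge\ln|\mathcal T|-k$.

For a fixed $U$, conditioning on the coordinates in order gives
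$$\mathbb E\big[\mathbf 1_{U\subseteq T}\,e^{w(U)}\big]=\mathbb E\prod_{i\in U}\frac{\mathbf 1_{i\in T}}{p_i}\le1,$$
where $0/0=0$. Since $T$ is covered, some $U\in\mathcal U\cup\{\emptyset\}$ satisfies $U\subseteq T$ and $w(U)\ge w(T)/(2A)$. Summing over $U$ yields $\mathbb E\,e^{w(T)/(2A)}\le1+|\mathcal U|$. Jensen's inequality completes the proof. ∎

### 3. Proof of Theorem 1

Consider all statistics $yy'\prod_{i\in U}\psi_{c_i}(x_i)$ and $y\phi_\alpha(\mathbf x)$ that involve at most $k$ sites. There are at most $(1+np)^k+(1+nm)^k$ of them, and each is bounded by $B^k$. Also $k=O(\log(D/\epsilon))$.

By Hoeffding's inequality, the stated $N_1$ makes all their sample means accurate to $\min\{\tau,\frac14p^{-k/2}\Lambda^{-A}\}$ with probability at least $1-\delta$. We work on this event. Then $|\tilde\Gamma(U)-\Gamma(U)|\le\frac14\Lambda^{-A}$ whenever $|U|\le k$.

*Runtime.* Every $U\in\mathcal U$ has $\Gamma(U)\ge\frac12\Lambda^{-A}$, so $|\mathcal U|\le4\Lambda^{2A}$. By Lemma A.2, the algorithm retains $(D/\epsilon)^{O(1)}$ sets. Each has at most $n$ extensions, and testing one costs $2^{O(k)}N_1$ operations. Step 4 costs $2^{O(k)}N_1$ per retained set.

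*Risk.* The family $\mathcal U$ contains every $U$ with $|U|\le k$ and $\Gamma(U)\ge\Lambda^{-A}$. By Lemma A.1, step 3 therefore reaches the support of every coefficient of magnitude at least $\tau$. Setting $\tilde f(\alpha)=0$ for unexamined indices, we have $|\tilde f(\alpha)-\hat f(\alpha)|\le\tau$ for all $\alpha$.

Let $I$ and $I^*$ index the $D$ largest entries in magnitude of $\tilde f$ and $\hat f$, respectively. Then
$$\|\hat f_I\|_2\ge\|\tilde f_I\|_2-\tau\sqrt D\ge\|\tilde f_{I^*}\|_2-\tau\sqrt D\ge\|\hat f_{I^*}\|_2-2\tau\sqrt D.$$
Since $\|f\|_2\le1$, it follows that
$$R(h)\le\|f\|_2^2-\|\hat f_I\|_2^2+\tau^2D\le\mathrm{opt}_D(f)+4\tau\sqrt D+\tau^2D\le\mathrm{opt}_D(f)+\epsilon.\qquad∎$$

## Appendix B: Proof of Theorem 2

### 1. Two ingredients of the mask

**Lemma B.1 (Centering).** For every spherical encoding there are $b,r\ge1$ and a map $g:\mathcal X^b\to\mathbb R^r$, with entries in $V^{\otimes b}$, such that $|g|=1$ almost surely and $\mathbb Eg=0$.

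*Proof.* Start from a nonconstant unit vector $g$, so that $|\mathbb Eg|<1$. Taking tensor products over independent sites multiplies the norms of the means. On a block of sites we may therefore assume, after a rotation, that $\mathbb Eg=\mu e_1$ with $0\le\mu\le1/4$. If $\mu=0$, we are done.

Otherwise, $1-7\mu^2\ge2\mu$ shows that the equation
$$\mu\ell^2-(1-7\mu^2)\ell+\mu=0\tag{B1}$$
has a root $\ell>0$. Put $u=g-\mu e_1=(u_1,u_\perp)$ and $v=g+\ell e_1$. With $c_1=1-\mu^2$ and $c_2=1+\ell^2+2\ell\mu$, we have
$$|u|^2=c_1-2\mu u_1,\qquad|v|^2=c_2+2\ell u_1.$$

Let primes denote an independent block. The vector
$$\Big(u\otimes v',\ \ v\otimes u',\ \ 2\sqrt{\mu\ell}\,(u_1+u_1',\,u_\perp,\,u_\perp')\Big)$$
has mean zero. In its squared length the terms $u_1u_1'$ cancel, leaving
$$2c_1c_2+8\mu\ell c_1+2(\ell c_1-\mu c_2-4\mu^2\ell)(u_1+u_1').$$
The last term vanishes by Eq. (B1). Normalizing gives the claim. ∎

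**Lemma B.2 (Tilted Gaussian).** For each integer $t\ge1$ there is a multilinear polynomial $P$ in $t$ variables, with $\theta:=P(0)\in(0,1]$, that has the following property. Let $\xi,\zeta_1,\dots,\zeta_t$ be independent standard Gaussians and let $0<\sigma\le1/2$. Then the density of $\sqrt{1-\sigma^2}\,\xi+\sigma P(\boldsymbol\zeta)$ is within $O_t(\sigma^{t+1})$ of $\mathcal N(u)(1+\sigma\theta u)$ in $L^1$.

*Proof.* Let $H_j$ be the monic probabilists' Hermite polynomials. Put
$$\bar\zeta=t^{-1/2}\sum_i\zeta_i,\qquad P_{\mathbf c}=\bar\zeta+\sum_{l=0}^{t-1}c_l\,\zeta_1\cdots\zeta_l.$$
The polynomial map $\mathbf c\mapsto(\mathbb EH_j(P_{\mathbf c}))_{j=1}^t$ vanishes at $0$. By Gaussian integration by parts, its Jacobian there has entries
$$\mathbb E[H_j'(\bar\zeta)\,\zeta_1\cdots\zeta_l]=t^{-l/2}\,\mathbb E[H_j^{(l+1)}(\bar\zeta)]=t^{-l/2}\,j!\,\mathbf 1_{l=j-1}.$$
This matrix is invertible. The inverse function theorem gives $P=P_{\mathbf c}$ with $\mathbb EH_1(P)=\theta$ for some $\theta\in(0,1]$, and $\mathbb EH_j(P)=0$ for $2\le j\le t$. By multilinearity, $P(0)=\mathbb EP=\theta$.

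Given $P=v$, the density in question is the Mehler kernel
$$\frac{\mathcal N(w)}{\sqrt{1-\sigma^2}}=\mathcal N(u)\sum_{j\ge0}\frac{\sigma^j}{j!}H_j(u)H_j(v),\qquad w=\frac{u-\sigma v}{\sqrt{1-\sigma^2}}.$$
Its $(t+1)$th derivative in $\sigma$ is the kernel times a polynomial in $(v,w)$ whose coefficients are bounded for $\sigma\in[0,1/2]$. The $L^1(du)$ norm of this derivative is thus bounded by a polynomial in $|v|$. Apply Taylor's formula with integral remainder and average over $v=P(\boldsymbol\zeta)$, which has all moments. The terms of orders $2,\dots,t$ vanish. ∎

### 2. Simulating labels from noisy parities

Fix parity parameters $n,k,\kappa$ and put $Q=n2^k/\kappa$. Labels mean single shots in case (a) of Theorem 2 and exact values in case (b). We write $\operatorname{clip}$ for projection onto $[-1,1]$.

**Proposition B.3.** There is a constant $c$, depending only on the encoding, such that the following holds for every fixed integer $C\ge1$ and all sufficiently large $Q$. There are parameters $n',D,1/\epsilon\le Q^c$, a random function $f_S\in V^{\otimes n'}$ for each $S$, and a randomized map $\mathcal R:(\mathbf a,\beta)\mapsto(\mathbf x,y)$ with the properties below. The parameters and $\mathcal R$ do not depend on $S$, and $\mathcal R$ takes expected time $\mathrm{poly}(Q)$.

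1. With probability at least $0.99$, $f_S$ is a model with outcomes $\pm1$.
2. Always, $\mathrm{opt}_D(f_S)\le\|f_S\|_2^2-3\epsilon$.
3. Let $P_0$ be the output law of $\mathcal R$ when $\beta$ is an independent uniform sign. Under $P_0$, we have $\mathbf x\sim\nu^{n'}$, and $y$ is symmetric and independent of $\mathbf x$, with $\mathbb Ey^2\le1$.
4. On parity examples, the output law $P_S$ has density $1+s_S(\mathbf x)\,\omega(y)$ relative to $P_0$. Here $|\omega|\le1$, and the functions $s_S$ are pairwise orthogonal and bounded by one.
5. For $N\le Q^C$, the joint law of $N$ labelled examples from a single draw of $f_S$ is within $Q^{-C}$ of $P_S^{\otimes N}$ in total variation.

*Proof in case (a).* Put $n'=n$, $s_S=\prod_{i\in S}(\phi_1(x_i)/B)$ and $f_S=\kappa s_S$. This is a model by Eq. (1). Take $D=1$ and $3\epsilon=\kappa^2B^{-2k}$.

The map $\mathcal R$ draws $x_i$ from the density $1+a_i\phi_1/B$ relative to $\nu$, by rejection sampling, and sets $y=\beta$. Then $\mathbf x\sim\nu^n$. Given $\mathbf x$, the $a_i$ are independent with means $\phi_1(x_i)/B$. Hence $\mathbb E[y\mid\mathbf x]=f_S(\mathbf x)$, and all five properties follow.

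*Proof in case (b).* Take $g$ from Lemma B.1, ordered so that $g_1\ne0$, and call $b$ sites a *cell*. Each entry of $g$ is the expectation of a Hermitian operator on a cell. Let $B'\ge1$ bound the norms of these operators. Set
$$t=2C,\qquad M=\lceil Q^{1/t}\rceil,\qquad J=r^k,\qquad\sigma=\kappa/Q,\qquad\eta=\sigma\theta,$$
with $P$ and $\theta$ from Lemma B.2. Let $d$ be a constant to be chosen below. In this proof, $O(\cdot)$ may depend on $C$.

*Construction.* A *group* consists of $Md$ cells $w_{ji}$. On a group, define the mean-zero unit vector
$$\Phi(\mathbf w)=M^{-d/2}\bigotimes_{j=1}^d\big(g(w_{j1}),\dots,g(w_{jM})\big).$$
A *field* is a function $\langle\Xi,\Phi(\mathbf w)\rangle$, where $\Xi$ is a standard Gaussian vector drawn once. Different fields use independent vectors $\Xi$.

The input consists of $n$ main cells $z_1,\dots,z_n$ and $t+1$ groups, all disjoint. Place fields $\xi_1,\dots,\xi_J$ on the first group, and one field $\zeta_l$ on each of the other $t$ groups. Define
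$$\mathbf Z(\mathbf w)=\big(\sqrt{1-\sigma^2}\,\xi_1+\sigma P(\boldsymbol\zeta),\ \xi_2,\dots,\xi_J\big),\qquad\mathbf v_S(\mathbf z)=\bigotimes_{i\in S}g(z_i),$$
$$f_S=c_0\,\langle\mathbf Z(\mathbf w),\mathbf v_S(\mathbf z)\rangle,\qquad c_0=Q^{-1}(rB')^{-k}.$$
Every product here is over distinct cells, so $f_S\in V^{\otimes n'}$. The unit vector $\mathbf v_S$ has first coordinate $s_S=\prod_{i\in S}g_1(z_i)$.

*Property 1.* For Hermitian matrices $X_j$ of dimension $d_0$ and independent standard Gaussians $\Xi_j$, Ref. [22, Thm. 4.1.1] gives
$$\mathbb E\Big\|\sum_j\Xi_jX_j\Big\|\le\sqrt{2\,\Big\|\sum_jX_j^2\Big\|\,\ln(2d_0)}.$$
The observable of a field is such a sum, with $\|\sum_jX_j^2\|\le r^dB'^{2d}$ and $d_0=e^{O(M)}$. Its expected norm is $O(\sqrt M)$. By independence, the observable of each entry of $\mathbf Z$ has expected norm $O(M^{t/2})=O(\sqrt Q)$.

The observable of $f_S$ therefore has expected norm at most $c_0(rB')^k\,O(\sqrt Q)=O(Q^{-1/2})$. Markov's inequality and Eq. (1) give the claim.

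*Property 2.* Each field has mean zero over $\mathbf w$, and $P$ is multilinear in fields on independent groups. Hence $\mathbb E_{\mathbf w}\mathbf Z=\eta e_1$ and $\mathbb E_{\mathbf w}f_S=c_0\eta s_S$. This function is an orthogonal projection of $f_S$, and it uses at most $D=(m+1)^{bk}$ features. So the property holds with
$$3\epsilon=c_0^2\,\eta^2\,\|g_1\|_2^{2k}.$$
For large $Q$ we have $\theta\ge1/Q$ and $n'\le Q^2$. Since $2^k\le Q$ and $\kappa\ge1/Q$, the exponent $c$ can be chosen independently of $C$.

*Properties 3 and 4.* The map $\mathcal R$ draws $z_i$ from the density $1+a_ig_1$ relative to $\nu^b$, and draws $\mathbf w$ independently from the input distribution. It sets $y=c_0u$, where $u$ has density
$$\mathcal N(u)\big(1+\beta\operatorname{clip}(\eta u/\kappa)\big).$$
As in case (a), $\mathbb E[\beta\mid\mathbf z]=\kappa s_S(\mathbf z)$. Both properties follow, with $\omega=\kappa\operatorname{clip}(\eta u/\kappa)$.

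*Property 5.* Condition on $N$ inputs. The values of one field form a centered Gaussian vector whose covariance $\Sigma$ is the Gram matrix of the $N$ unit vectors $\Phi$. Different fields are conditionally independent.

The total variation distance between this Gaussian vector and a standard one is at most $2\|\Sigma-I\|_F$. This is trivial if $\|\Sigma-I\|_F>1/2$. Otherwise the relative entropy is at most $\|\Sigma-I\|_F^2/2$, and Pinsker's inequality applies.

For independent inputs, $\langle\Phi(\mathbf w),\Phi(\mathbf w')\rangle$ is a product of $d$ independent averages, each of $M$ independent mean-zero terms in $[-1,1]$. Its second moment is at most $M^{-d}$. Thus, replacing all field values by independent standard Gaussians changes the law of the sample by at most
$$2(J+t)NM^{-d/2}.$$
Choose the constant $d$ so that this is $O(Q^{-C-1})$.

After the replacement, the examples are independent. By Lemma B.2, the law of $\mathbf Z$ is within $O(\sigma^{t+1})$ in $L^1$ of the standard Gaussian law multiplied by $1+\eta Z_1$. A standard Gaussian vector satisfies $\mathbb E[Z_1\mid\langle\mathbf Z,\mathbf v\rangle=u]=v_1u$ for unit $\mathbf v$, which proves Eq. (5).

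Given the input, $u=f_S/c_0$ therefore has density within $O(\sigma^{t+1})$ of $\mathcal N(u)(1+\eta s_Su)$ in $L^1$. The latter agrees with the conditional density under $P_S$ for $|u|\le\kappa/\eta$. Since $\kappa/\eta\ge Q$, the remaining discrepancy is $e^{-\Omega(Q^2)}$. Over $N$ examples, these errors sum to $O(Q^{-C-1})$. ∎

### 3. The reduction

Suppose that an efficient learner exists. Since $c$ does not depend on $C$, we can choose $C$ so that, for large $Q$, $Q^C$ exceeds its runtime on parameters $(n',D,\epsilon)$ by at least $N'=\lceil400/\epsilon^2\rceil$.

Consider the following test. Apply $\mathcal R$ to the given examples and run the learner, enforcing its time bounds. Clip its hypothesis $h$ to $[-1,1]$. Accept if the mean of $h(\mathbf x)y$ over $N'$ fresh transformed examples is at least $\epsilon/2$.

Under $P_0$, this statistic has mean zero. By Chebyshev's inequality, the test accepts with probability at most $0.01$.

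On true examples from a model $f_S$, clipping cannot increase the risk. By property 2, success of the learner gives $R(h)\le\|f_S\|_2^2-2\epsilon$, and hence
$$\mathbb E[hf_S]\ge\epsilon.\tag{B2}$$
By properties 1 and 5 and Chebyshev's inequality, the test accepts parity examples with probability at least $0.88-Q^{-C}$.

To decide whether $i\in S$, replace $a_i$ by a fresh sign in every example. If $i\notin S$, the distribution is unchanged. If $i\in S$, then $\beta$ becomes an independent uniform sign. Repeating the test $O(\log n)$ times for each $i$ recovers $S$ in time $\mathrm{poly}(Q)$. Instances with bounded $Q$ can be solved by exhaustive search. This contradicts the parity hypothesis.

### 4. Statistical queries

We follow the orthogonality argument of Ref. [23]. Take $\kappa=1$ and $k=\lceil\log_2n\rceil$. Then $Q\le2n^2$, while $\binom nk$ is superpolynomial. Let $P_f$ be the law of a labelled example of $f$, and write $P\varphi$ for the expectation of a query $\varphi$ under a law $P$.

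Property 4 and Bessel's inequality give $\sum_S(P_S\varphi-P_0\varphi)^2\le1$. Apply property 5 with $N=2$ to the product of $\varphi-P_S\varphi$ on the two examples. This gives $\mathbb E(P_{f_S}\varphi-P_S\varphi)^2\le8Q^{-C}$. For uniformly random $S$, therefore,
$$\mathbb E(P_{f_S}\varphi-P_0\varphi)^2\le v:=2\binom nk^{-1}+16Q^{-C}.\tag{B3}$$

Let the oracle answer $P_0\varphi$ whenever this is within tolerance. Given the learner's coins, these answers determine $q$ queries and a clipped hypothesis $h$, none of which depends on $f_S$. Append the query $h(\mathbf x)\operatorname{clip}(y)$, whose expectation under $P_0$ is zero.

By Eq. (B3), all these answers are valid and $\mathbb E[h\operatorname{clip}(f_S)]\le\epsilon/2$, except with probability at most
$$(q+1)\,v\big/\min\{\Delta,\epsilon/2\}^2.\tag{B4}$$
For an efficient learner and a large enough $C$, this tends to zero. But property 1 and the learning guarantee require $f_S$ to be a model satisfying Eq. (B2) with probability at least $0.89$. This contradiction completes the proof of Theorem 2. ∎

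## Appendix C: Proof of Theorem 3

Take $\tau$ and $k$ as in Algorithm 1. It suffices to list polynomially many sets of size at most $k$, including the support of every coefficient of magnitude at least $\tau$. Step 4 and its analysis use only one shot, and then finish the task. We always list the empty set.

Fix such a coefficient $\hat f(\alpha)$, with nonempty support $S$, and put $\kappa=\tau B^{-k}$. Let the integer $T=\mathrm{poly}(n,D,1/\epsilon)$ bound the runtime of the parity solver for all sparsities up to $k$. One trial proceeds as follows.

*Binarization.* Guess $|S|$ and draw $\mathbf c\in[m]^n$ uniformly. Convert each example $(\mathbf x,y)$ into conditionally independent signs $a_i$ with means $\phi_{c_i}(x_i)/B$ and a sign $\beta$ with mean $y$. Then $\mathbf a$ is uniform.

Put $\hat u(S')=\mathbb E[\beta\chi_{S'}(\mathbf a)]$, so that $\sum_{S'}\hat u(S')^2\le1$. With probability at least $m^{-k}$, $\mathbf c$ agrees with $\alpha$ on $S$. In that case $|\hat u(S)|=B^{-|S|}|\hat f(\alpha)|\ge\kappa$.

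*Projection.* Draw $\ell=\lceil\log_2(200T^2)\rceil$ uniform pairs $(\mathbf z_l,s_l)\in\{\pm1\}^n\times\{\pm1\}$. Multiply each example coordinatewise by the product of a fresh uniformly random subset of these pairs. This preserves $\hat u(S')$ if $\chi_{S'}(\mathbf z_l)=s_l$ for all $l$, and sets it to zero otherwise.

The survival events are pairwise independent, each with probability $2^{-\ell}$. By Markov's inequality, with probability at least $2^{-\ell-1}$ the set $S$ survives and the other survivors have total squared weight at most $2^{1-\ell}\le(10T)^{-2}$.

*Damping.* Draw $\varrho$ uniformly from the multiples of $1/(10T)$ in $[-1,1]$. Multiply each label by a fresh sign of mean $\varrho$. With probability $\Omega(1/T)$, we have $|\varrho\,\hat u(S)-\kappa|\le1/(10T)$.

When all these events occur, the conditional mean of the label is within $1/(5T)$ of $\kappa\chi_S$ in $L^1$. Then $T$ examples are within total variation $1/10$ of true parity examples, and the solver returns $S$ with probability above $1/2$.

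One trial thus finds $S$ with inverse polynomial probability. At most $\tau^{-2}$ coefficients need to be found, so polynomially many trials suffice. ∎

## Appendix D: Proof of Corollary 2

(a) The state $\rho(x)$ is pure. Its coordinates in a Hilbert–Schmidt orthonormal Hermitian basis belong to $V$, and their squares sum to $\operatorname{tr}\rho(x)^2=1$. They are not all constant, because the encoding is nontrivial. Composing with a fixed invertible linear map leaves $V$ unchanged.

(b) Suppose that $\mathcal L(X)=i\omega X$ with $X\neq0$ and real $\omega\ne0$. Then
$$e^{i\omega x}=\operatorname{tr}(X^\dagger\mathcal E_x(X))/\operatorname{tr}(X^\dagger X)$$
is linear in the Choi state. Hence $\cos\omega x$ and $\sin\omega x$ belong to $V$, and the encoding is spherical.

Suppose instead that there is no such eigenvalue. Every element of $V$ is an exponential polynomial whose exponents are sums of $L$ eigenvalues of $\mathcal L$. Each exponent is therefore zero or has negative real part.

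If $\sum_jg_j^2=1$ on a set of positive Lebesgue measure, analyticity extends this identity to $\mathbb R$. Each $g_j$ is then bounded on $\mathbb R$. An exponential polynomial that is bounded on $\mathbb R$ has constant coefficients and exponents with zero real part. So each $g_j$ is constant.

(c) The elements of $V$ are real polynomials, and an identity $\sum_jg_j^2=1$ extends to $\mathbb R^d$. Bounded polynomials are constant. ∎

## Appendix E: Proof of Theorem 4

*Construction.* Put $M=\lceil k\log_2n\rceil+2$. Form $n_0=\lfloor n/(M-1)\rfloor$ disjoint cells, each with qubits indexed by $j=2,\dots,M$. For a Bloch vector $\mathbf r$ and the Pauli matrices $\boldsymbol\sigma$, define
$$u_j(\mathbf r)=\cos(\pi/j)\,I+i\sin(\pi/j)\,\mathbf r\cdot\boldsymbol\sigma\in SU(2).$$
For a set $S$ of $k$ cells, take products in increasing order and put
$$G_S=\prod_{l\in S}\prod_{j=2}^Mu_j(\mathbf r_{lj}),\qquad f_S=\tfrac12C_0^{-k}\operatorname{tr}G_S.$$

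*Observable.* Replace $\mathbf r\cdot\boldsymbol\sigma$ by $\sum_a\sigma_a\otimes\sigma_a$, acting on a common auxiliary qubit and the corresponding input qubit. This operator has eigenvalues $1$ and $-3$, so the $j$th factor has norm $(1+8\sin^2(\pi/j))^{1/2}$. Take the normalized partial trace of the product over the auxiliary qubit, and then its Hermitian part. The result has expectation $\frac12\operatorname{tr}G_S$.

The product of the norms over all $j\ge2$ converges. Hence $f_S$ is a model with outcomes $\pm1$ once the absolute constant $C_0$ is large enough.

*Sparsity.* Each coefficient of $\frac12\operatorname{tr}G_S$ has magnitude at most the product of $2/j$ over the qubits in its support. The product $\prod_{j\ge2}(1+3(2/j)^{3/2})$ converges. Enlarging $C_0$, we obtain $\sum_\alpha|\hat f_S(\alpha)|^{3/2}\le1$. The $D$th largest coefficient is then at most $D^{-2/3}$, which gives $\mathrm{opt}_D(f_S)\le D^{-1/3}$.

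*Moments.* Let $\chi_d$ now denote the character of the $d$-dimensional irreducible representation of $SU(2)$. The matrix $u_j$ is uniform on a conjugacy class. By Schur's lemma, the product over one cell has mean $c_dI$ in this representation, where
$$c_d=\prod_{j=2}^M\frac{\sin(d\pi/j)}{d\,\sin(\pi/j)}.$$
For $2\le d\le M$, the factor $j=d$ vanishes. For $d>M$, each factor has magnitude at most $j/(2d)\le1/2$. Thus $|c_d|\le n^{-k}$ for all $d\ge2$. Since $\chi_2^2=1+\chi_3$ and $c_3=0$, we also have $\|f_S\|_2^2=C_0^{-2k}/4=4\epsilon$.

For $S\ne S'$ and $d\ge2$, integrating over a cell in $S\setminus S'$ gives
$$|\mathbb E[\chi_d(G_S)\chi_d(G_{S'})]|\le d^2n^{-k}.$$
For $S=S'$, the expectation is at most $d^2$. The Gram matrix of the functions $\chi_d(G_S)$ therefore has norm at most $2d^2$.

*Queries.* Fix a query $\varphi$. Average it over $N_s$ independent signs with mean $\frac12C_0^{-k}\operatorname{tr}G$. The result is bounded by one and is a polynomial of degree at most $N_s$ in $\operatorname{tr}G$. By orthonormality of characters, it equals
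$$\sum_{d=1}^{N_s+1}\varphi_d(\mathbf x)\chi_d(G),\qquad\text{with}\quad\sum_d\varphi_d(\mathbf x)^2\le1.$$

Let $P_0$ be the law of an example in which $G$ is Haar random and independent of $\mathbf x$. Then
$$P_{f_S}\varphi-P_0\varphi=\sum_{d\ge2}\mathbb E[\varphi_d\,\chi_d(G_S)].$$
Cauchy–Schwarz and the Gram bound give
$$\sum_S(P_{f_S}\varphi-P_0\varphi)^2\le N_s\sum_{d=2}^{N_s+1}2d^2\|\varphi_d\|_2^2\le2(N_s+1)^3.$$

This is Eq. (B3) with $v=2(N_s+1)^3/\binom{n_0}{k}$. Risk at most $2\epsilon$ implies Eq. (B2), and the query $h(\mathbf x)y_1$ has mean zero under $P_0$. As in App. B, a successful learner forces the quantity in Eq. (B4) to be at least $0.9$. Since $\binom{n_0}{k}=\Omega_k((n/\log n)^k)$, the theorem follows. ∎
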